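# How Little Can SGD Forget? Optimal Task Sequences in Continual Learning with Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Continual learning theory usually bounds the forgetting of a given, random or worst-case task sequence. We ask how small forgetting can be among all sequences with the same pooled covariance, and whether it can fall below the risk of joint training. We consider $M$ noisy linear regression tasks, each trained for $N$ steps of constant step size Stochastic Gradient Descent (SGD). For power-law spectra in the overparameterized regime, we determine the minimum up to constant factors for all $M$ and $N$. Non-commuting tasks can lower the noise floor of SGD by a factor of order $M$, and can drive the risk to zero at a fixed step size. Commuting tasks gain only a constant factor. We also prove a lower bound for every spectrum. It implies that, for a nonincreasing signal profile and bounded signal-to-noise ratio, no sequence beats joint training with a tuned step size by more than a factor $O(\log^2(MN))$. This factor is attained.

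## 1 Introduction

A continual learner visits tasks one after another and is then evaluated on all of them. Its usual benchmark is *joint training*, which samples from the mixture of the tasks at every step. The sequential structure is normally treated as a handicap.

Ding et al. (2024) studied this problem for linear regression trained by multi-step SGD. They identified two ways to reduce forgetting: choose the step size well, and train tasks with large covariance eigenvalues early. Both act on the variance error caused by label noise. This suggests a question.

> *Can the task sequence do the work of the step size? If the pooled covariance is fixed, how small can a sequence of $M$ tasks make the forgetting?*

Fixing the pooled covariance fixes both the evaluation metric and the total information in the data, so only the arrangement varies. To our knowledge, this extremal problem has not been studied. We make three contributions.

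First, we solve it up to constants for power-law spectra. The answer is an explicit function of **1)** the number of tasks, **2)** the data size, **3)** the step size and **4)** the decay of the spectrum and of the signal. The optimal sequence rotates its covariances slowly, which carries label noise from important directions to unimportant ones.

Second, we prove a lower bound for arbitrary covariances, valid in both the underparameterized and overparameterized regimes. It exhibits a noise floor that no arrangement removes.

Finally, we compare the best sequence with tuned joint training. For nonincreasing signal profiles with bounded signal-to-noise ratio, its largest possible advantage is $\Theta(\log^2(MN))$.

### 1.1 Related Work

**Data Ordering.** Curricula (Weinshall et al., 2018) and gradient-based permutations (Lu et al., 2022) can accelerate SGD by using losses or gradients, and hence labels. Zhu et al. (2026) and Wen et al. (2026) optimize data mixture schedules in power-law models. Our sequences do not depend on labels, and they range over all decompositions of a covariance matrix.

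**SGD Analysis.** We use the second-moment recursion of Jain et al. (2018), Zou et al. (2021) and Wu et al. (2022), and the random-target model of Lin et al. (2024). Our lower bound uses the weak-type estimate for triangular truncation (Gohberg & Krein, 1970). Oswald & Zhou (2015) applied triangular truncation to upper bounds for the Kaczmarz method.

**Theoretical Studies in Continual Learning.** Evron et al. (2022) analyzed worst-case forgetting without noise. Optimal rates for random orders are now known (Levinstein et al., 2025; Dereziński & Dong, 2026; Schliserman & Koren, 2026). Lin et al. (2023), Li & Hiratani (2025) and Tsipory et al. (2025) study good orders of a given collection of tasks. Lanzillotta et al. (2026) question the joint-training benchmark under a different, online objective. The closest work is Ding et al. (2024), which we discuss in Section 4.

**Notations.** We write $\preceq$ for the positive semidefinite (PSD) order, $e_i$ for the coordinate vectors, and $\varphi(x)=\min\{x,x^2\}$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. Under Assumption 2.4 they may also depend on $a$ and $b$.

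## 2 Preliminaries

Task $m\in\{1,\dots,M\}$ supplies $N$ samples $(x,y)\in\mathbb R^d\times\mathbb R$ with covariance $H_m=\mathbb E[xx^\top]$. The task distributions are fixed in advance. Put $n=MN$.

**Definition 2.1 (Pooled Covariance).** Let $H=\frac1M\sum_mH_m$. We choose coordinates with $H=\operatorname{diag}(\lambda_i)$ and $\lambda_1\ge\dots\ge\lambda_d>0$.

**Assumption 2.2 (Fourth moment condition).** Each task satisfies $\mathbb E[\|x\|^2xx^\top]\preceq R^2H_m$.

**Assumption 2.3 (Noise and target).** We have $y=x^\top w^*+z$ with $z\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$. All covariates, all noises and $w^*$ are independent, and
$$\mathbb E[(w_0-w^*)(w_0-w^*)^\top]=\Omega=\operatorname{diag}(\omega_i).$$

**Remark 1.** Assumption 2.2 follows from the fourth moment condition of Ding et al. (2024). Centered Gaussian tasks satisfy it with $R^2=3\max_m\operatorname{tr}H_m$. For a fixed target, Assumption 2.3 amounts to averaging over the signs of the coordinates of $w_0-w^*$. It prevents the task sequence from encoding the answer.

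These two assumptions hold throughout. The next one is used only where stated.

**Assumption 2.4 (Overparameterized power law).** We have $\lambda_i=i^{-a}$ and $\omega_i=i^{-b}$ with $a>1$ and $b>0$. Moreover $\sigma=1$, $d\ge n$ and $1/n\le\eta\le\eta_0$, where $\eta_0=\eta_0(a)$ is a sufficiently small constant.

**Continual Learning via SGD.** The learner processes the tasks in order, with a constant step size $0<\eta\le1/R^2$:
$$w_t=w_{t-1}-\eta\,(x_t^\top w_{t-1}-y_t)\,x_t,\qquad t=1,\dots,n.$$
As in Ding et al. (2024), forgetting is the average excess risk of the last iterate:
$$G=\frac1{2M}\sum_{m=1}^M\mathbb E\|w_n-w^*\|_{H_m}^2=\frac12\,\mathbb E\|w_n-w^*\|_H^2 .$$
We write $G_{\rm joint}(\eta)$ for the same quantity when every task is replaced by the uniform mixture of the tasks.

## 3 Main Results

Our bounds use the following quantities:
$$s_i=\eta n\lambda_i,\qquad J=\sum_i\min\{M,s_i\},\qquad \rho=\frac{R^2\max_i\omega_i}{\sigma^2},$$
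$$\theta=\eta\sigma^2,\qquad \nu_i=\frac{\sigma^2}{n\lambda_i},\qquad \theta_*=\min_j(\omega_j+\nu_j).$$
Here $s_i$ is the total training received by direction $i$, and $\rho$ is a signal-to-noise ratio. The quantity $\theta$ is the scale of the stationary SGD noise per coordinate, and $\nu_i$ is the statistical error of estimating coordinate $i$.

Under Assumption 2.4, $J\asymp M\min\{\eta N,(\eta N)^{1/a}\}$. We then set $\beta=(a+b-1)/a$ and
$$\boxed{\;\Psi=(\eta n)^{-\beta}+\min\{\eta,\;n^{-b/(a+b)}\}+\frac{\eta}{M}+\eta^2n\,J^{1-2a}.\;}$$

**Theorem 3.1 (Upper Bound).** *Under Assumption 2.4, there are $M$ centered Gaussian tasks with pooled covariance exactly $H$ and $\operatorname{tr}H_m\le C(a)$ such that $G\lesssim\Psi$.*

For comparison, when $R$ is bounded, joint training and every sequence of commuting covariances satisfy
$$G\asymp(\eta n)^{-\beta}+\eta. \tag{1}$$
The next theorem shows that no other sequence improves on Theorem 3.1.

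**Theorem 3.2 (Lower Bound).** *For every spectrum, every $\Omega$ and every task sequence,*
$$G\gtrsim\sum_{s_i\le1/2}\lambda_i\omega_i+\sum_i\lambda_i\min\{\theta,\theta_*,\omega_i\}+\frac{\sigma^2}{n}\sum_i\varphi\Big(\frac{s_i}{M}\Big)+\frac{\sigma^2}{n}\sum_{i>4J}s_i^2 .$$
*Under Assumption 2.4 this gives $G\gtrsim\Psi$.*

The gain over (1) is measured at equal step sizes. Almost all of it disappears if joint training may choose its own.

**Theorem 3.3 (Tuned Joint Training).** *Suppose $\omega_1\ge\dots\ge\omega_d$, and let $L=\log(e+2n\rho)$. For every spectrum, task sequence and $\eta\le1/R^2$,*
$$\inf_{\eta'\le1/R^2}G_{\rm joint}(\eta')\lesssim(1+\rho)L^2\,G.$$
*Conversely, for every large $N$ there is such an instance with five Gaussian tasks and $R^2=\rho=30$ for which the infimum is $\gtrsim(\log n)^2\,G$.*

## 4 Discussion

### 4.1 Technical Understanding Under Simplified Cases

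Consider a rank-one task along $h$, trained for a long time. It replaces the error along $h$ by noise of variance about $\theta$. If the next task is slightly rotated, it overwrites almost all of this noise. A rotation in $M$ small steps therefore moves the noise to a new direction and leaves about $\theta/M$ behind. This explains the term $\eta/M$.

Moving noise from coordinate $i$ to coordinate $j$ also moves the error of $j$ into $i$. That error has variance $\omega_j$, and the transfer adds at least a constant multiple of $\nu_j$. This explains the floor $\theta_*$.

The remaining obstruction is that all the data must be used. Weak directions can be consumed cheaply by tilting strong tasks toward them, but only about $J$ directions can be treated this way. The resulting term of $\Psi$ can dominate only when $a<3/2$.

For example, take $N=1$ and the fixed step size $\eta=\eta_0$. Joint training stalls at constant risk, whereas the best sequence achieves
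$$G\asymp n^{-\min\{b/(a+b),\;2a-2\}}.$$

### 4.2 Comparison with Existing Work

Ding et al. (2024) evaluate matrix products eigenvalue by eigenvalue, which is justified when the covariances share an eigenbasis. By (1), all such sequences are equivalent up to constants in our power-law setting. The gain in Theorem 3.1 comes from the relative position of the eigenvectors.

Slowly rotating projections are a classical device (Aharonov & Vardi, 1980). Evron et al. (2022) used them to *cause* catastrophic forgetting by preserving the initial error. We use them to remove noise, under an exact budget on the data in every direction.

### 4.3 The Impact of Task Ordering and Parameters on Forgetting

**Ordering.** Permuting commuting tasks changes $G$ by a factor of at most $4(1+\rho)$, by Lemma A.1. For the tasks of Theorem 3.1, with $\eta$ and $M\ge40$ fixed and $N$ large, a permutation raises $G$ from order $\eta/M$ to at least order $\eta$ (Appendix C.1).

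**Dimensionality.** Fix $d$ and suppose $\theta\le\min_i\omega_i$. Theorem 3.2 gives $G\gtrsim\theta\operatorname{tr}H$, which joint training attains as $n\to\infty$ when $\rho$ is bounded. A gain thus requires directions whose initial error lies below the noise level. Overparameterization supplies them.

**Step size.** Minimizing either $\Psi$ or (1) over $\eta$ gives the rate $n^{-\beta/(1+\beta)}$. For power laws, the task sequence can compensate for a step size that is too large, but it cannot improve the tuned rate.

## 5 Conclusion

We determined the least forgetting of constant step size SGD for power-law spectra, and its sharp advantage over tuned joint training for general spectra. We do not claim that Theorem 3.2 is tight for every spectrum. The exact minimum for slowly decaying spectra remains open, as does the case of tasks chosen adaptively from labels.

## A Support Lemmas

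**Notations.** Since $H_m^2\preceq\mathbb E[\|x\|^2xx^\top]\preceq R^2H_m$, we have $H_m\preceq R^2I\preceq I/\eta$. Define
$$X_m=\eta NH_m,\qquad S=\sum_mX_m=\operatorname{diag}(s_i),\qquad Q_m=(I-X_m/N)^N,\qquad P=Q_M\cdots Q_1 .$$
With $c_i=1-\sum_jP_{ij}^2\ge0$, the bias and variance terms are
$$\mathcal B=\sum_{i,j}\lambda_iP_{ij}^2\omega_j,\qquad V=\operatorname{tr}\big(S(I-PP^\top)\big)=\sum_is_ic_i .$$

We factor $P=(I-A_T)\cdots(I-A_1)$, with $0\preceq A_t\preceq I$, in two ways.

- *By steps:* $T=n$, and $A_t=\eta H_m$ during task $m$. Then $\sum_tA_t=S$.
- *By tasks:* $T=M$ and $A_m=I-Q_m$. Then $X_m(I+X_m)^{-1}\preceq A_m\preceq\min\{I,X_m\}$, where the minimum acts on eigenvalues.

For a vector $v$, let $v_T=v$ and $v_{t-1}=(I-A_t)v_t$, so that $v_0=P^\top v$. Put $D(v)=\sum_tv_t^\top A_tv_t$. Telescoping, together with $A_t\preceq2A_t-A_t^2\preceq2A_t$, gives
$$v=v_t+\sum_{l>t}A_lv_l,\qquad D(v)\le v^\top(I-PP^\top)v\le2D(v). \tag{2}$$

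**Lemma A.1 (Bias-variance decomposition).**
$$\frac{\mathcal B}2+\frac{\sigma^2V}{4n}\le G\le\frac{\mathcal B}2+(1+\rho)\frac{\sigma^2V}{n}.$$

*Proof.* Factor by steps. The second moment $B_t$ of $w_t-w^*$ satisfies
$$B_t=\mathbb E[(I-\eta xx^\top)B_{t-1}(I-\eta xx^\top)]+\theta A_t .$$
Let $\tau=\max\{\theta,\max_i\omega_i\}$. If $B_{t-1}\preceq\tau I$, then $B_t\preceq\tau(I-A_t)+\theta A_t\preceq\tau I$. Hence $B_t\preceq\tau I$ for all $t$.

Write $B_t=(I-A_t)B_{t-1}(I-A_t)+Z_t$, where
$$Z_t=\theta A_t+\mathbb E[(\eta xx^\top-A_t)B_{t-1}(\eta xx^\top-A_t)].$$
Then $\theta A_t\preceq Z_t\preceq(\theta+\eta R^2\tau)A_t\preceq(2+\rho)\theta A_t$. Unrolling gives $v^\top B_nv=v_0^\top\Omega v_0+\sum_tv_t^\top Z_tv_t$. Apply (2) with $v=e_i$ and sum with weights $\lambda_i/2$. ∎

If $e_i$ is an eigenvector of every $H_m$, then
$$\max\{0,1-s_i\}\le P_{ii}\le e^{-s_i},\qquad s_ic_i\asymp\varphi(s_i). \tag{3}$$
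This applies to joint training. Under Assumption 2.4 it also applies to commuting tasks, because they commute with $H$, whose eigenvalues are distinct. Splitting the sums at $i=(2\eta n)^{1/a}$ gives $\mathcal B\asymp(\eta n)^{-\beta}$ and $V\asymp\eta n$, which proves (1).

Let $\sigma_j(X)$ be the singular values of $X$, and let $\mathsf n_z(X)$ count those exceeding $z$. We use the Ky Fan inequalities
$$\mathsf n_{z+z'}(X+Y)\le\mathsf n_z(X)+\mathsf n_{z'}(Y),\qquad\sigma_{j+r}(XY)\le\sigma_{r+1}(X)\sigma_j(Y).$$
The next estimate is classical (Gohberg & Krein, 1970). We include a determinant proof.

**Lemma A.2 (Triangular truncation).** *Let $\Gamma$ be a PSD block matrix with strictly upper block triangular part $U$. Then $\mathsf n_{3z}(U)\le3\operatorname{tr}\Gamma/z$ for all $z>0$.*

*Proof.* Let $\Gamma_0$ be the block diagonal part of $\Gamma$, and let $K=(U-U^\top)/2$. Then $K+\Gamma/2=U+\Gamma_0/2$.

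For $u\ge0$, the matrix $Y_u=zI+K+u\Gamma$ and its inverse have positive definite symmetric parts. Thus $\det Y_u>0$ and $\frac{d}{du}\log\det Y_u=\operatorname{tr}(\Gamma Y_u^{-1})\ge0$. Since $Y_{1/2}$ is block triangular,
$$2^{\mathsf n_z(K)}\le\det(I+K^\top K/z^2)=\det(I+K/z)^2\le\det\big(I+\Gamma_0/(2z)\big)^2\le e^{\operatorname{tr}\Gamma/z}.$$
Both $\mathsf n_z(\Gamma/2)$ and $\mathsf n_z(\Gamma_0/2)$ are at most $\operatorname{tr}\Gamma/(2z)$. Now use $U=K+\Gamma/2-\Gamma_0/2$ and $1+1/\log2<3$. ∎

A *pulse* of weight $x\in(0,N]$ along a unit vector $h$ is the choice $X_m=xhh^\top$. It gives $Q_m=I-phh^\top$ with $x/(1+x)\le p\le1$.

**Lemma A.3 (Slow rotation).** *Apply pulses of weight at least $x$ along unit vectors $h_0,\dots,h_\ell$ in a plane, where $\|h_t-h_{t-1}\|\le\delta$. Let $\Pi$ be the product of their contractions. If $f\perp h_0$ and $g\perp h_\ell$ are unit vectors in the plane, then*
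$$1-(g^\top\Pi f)^2\le2\ell\delta^2(1+1/x).$$

*Proof.* Let $v_\ell=g$, $v_{t-1}=(I-p_th_th_t^\top)v_t$ and $y_t=h_t^\top v_t$. Then $y_\ell=0$ and
$$y_{t-1}=(1-p_t)y_t+(h_{t-1}-h_t)^\top v_{t-1}.$$
By convexity, $y_{t-1}^2\le(1-p_t)y_t^2+\delta^2/p_t$. Summing gives $y_0^2+\sum_{t\ge1}p_ty_t^2\le\ell\delta^2(1+1/x)$. The first pulse fixes $f$, so
$$(g^\top\Pi f)^2=\|v_0\|^2-y_0^2\ge1-2\sum_{t\ge1}p_ty_t^2-y_0^2 .\qquad∎$$

## B Variance Error

### B.1 Upper Bound

We work under Assumption 2.4. If $M<40$ or $\eta\le n^{-b/(a+b)}$, then $H_m=H$ proves Theorem 3.1 by (1). Assume neither holds.

**Two building blocks.** Both have a diagonal total covariance.

A *transfer* from $j$ to $j'$, with length $\ell$ and budget $y$, uses pulses along
$$h_t=\cos\frac{\pi t}{2\ell}\,e_j+\sin\frac{\pi t}{2\ell}\,e_{j'},\qquad0\le t\le3\ell .$$
The weight is $y/\ell$ for $\ell<t<2\ell$, and $y/(2\ell)$ otherwise. Each of $2\ell$ equally spaced lines receives total weight $y/\ell$, so the pulses sum to $y(e_je_j^\top+e_{j'}e_{j'}^\top)$. Lemma A.3 gives
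$$1-\Pi_{jj'}^2\lesssim1/\ell+1/y. \tag{4}$$

A *tilt* of $j$ toward $i$, with length $m$ and base weight $x\le1$, uses the pulses $xu_tu_t^\top$, where
$$u_t=e_j+\varepsilon\sin\frac{\pi t}{2m}\,e_i,\qquad0\le t\le4m,\qquad\varepsilon^2=\frac{s_i}{2mx}.$$
They sum to $(4m+1)x\,e_je_j^\top+s_ie_ie_i^\top$. Their directions start and end at $e_j$ and move by at most $\pi\varepsilon/(2m)$ per pulse. Lemma A.3 gives
$$s_i(1-\Pi_{ii}^2)\lesssim\Big(\frac{s_i}{mx}\Big)^2. \tag{5}$$

**Partition of the coordinates.** Set
$$k=\lceil n^{1/(a+b)}\rceil,\qquad\kappa=\lceil(\eta N)^{1/a}\rceil,\qquad r=\max\{k,\kappa\}.$$
Treating $\eta N\ge1$ and $\eta N<1$ separately shows that $1\lesssim s_\kappa\le M$ and $\kappa s_\kappa\asymp J$.

Let $\ell_p=\lfloor2^{-p/2}M/40\rfloor$, and let $\Lambda$ be the largest $p$ with $\ell_p\ge1$. Then $2^\Lambda\asymp M^2$.

The maximal orbits of $j\mapsto j'=2j+k$ partition $\{1,\dots,d\}$. Cut each orbit into consecutive blocks of $\Lambda+1$ elements, the last possibly shorter. A *chain* is a block whose first element is at most $r$. There are at most $r$ chains, they cover $\{1,\dots,r\}$, and every $j\le k$ starts a chain. If $j$ has position $p\in\{0,\dots,\Lambda\}$ in a chain starting at $j_0$, then
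$$s_j\le2^{-p}s_{j_0},\qquad s_j/\ell_p\lesssim2^{-p/2}s_{j_0}/M. \tag{6}$$

The integers in $(\kappa/2,\kappa]$ are *hosts*. Each chain contains at most one. Let $Y=\lceil s_\kappa/40\rceil\le M/20$. Deal the coordinates outside the chains to the hosts, cyclically and in increasing order, until each host has $Y$ of them or none remain. Call these coordinates *leaves*, and call the rest *plain*.

The $q$-th leaf $i$ of a host satisfies $i>q\kappa/2$, so $s_i\lesssim q^{-a}s_\kappa$. Every plain coordinate exceeds $\kappa+Y\kappa/2$.

**The sequence.** With $\zeta(a)=\sum_{q\ge1}q^{-a}$, put
$$x=\frac{s_\kappa}{4M},\qquad Z=\sum_{q\le Y}q^{-2a/3},\qquad m_q=\Big\lceil\frac M{50}\Big(\frac{q^{-a}}{\zeta(a)}+\frac{q^{-2a/3}}Z\Big)\Big\rceil .$$
Each chain processes its elements in increasing order. At the element $j$ in position $p$, it does the following.

1. It applies $\ell_p$ equal pulses along $e_j$.
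2. If $j$ is a host, it tilts $j$ toward each of its leaves, with base weight $x$ and length $m_q$ for the $q$-th leaf.
3. Unless $j$ is last in the chain, it transfers from $j$ to $j'$, with length $\ell_p$ and budget $s_{j'}/4$.

Steps 1 and 3 use at most $5\sum_p\ell_p\le M/2$ pulses per chain. Step 2 uses at most $5\sum_qm_q\le M/5+5Y\le M/2$.

The incoming transfer, the outgoing transfer and the tilts each place weight at most $s_j/4$ on $e_j$. Give step 1 the remainder of $s_j$, which is at least $s_j/4$.

Different chains, together with their leaves, occupy orthogonal subspaces. Let $X_m$ be the direct sum of the $m$-th pulse of every chain (zero once the chain has finished) and of $\operatorname{diag}(s_i/M)$ on the plain coordinates. Then $\sum_mX_m=S$ exactly.

By (6) and $m_q\gtrsim Mq^{-a}$, every pulse of the chain starting at $j_0$ has weight $O_a(s_{j_0}/M)$. Hence $H_m=X_m/(\eta N)$ has trace at most $C(a)$. The tasks $\mathcal N(0,H_m)$ are admissible once $\eta_0\le1/(3C(a))$, and they have $\rho\lesssim1$.

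**Cost of the chains.** Suppose $j$ is not last in its chain. All pulses before its outgoing transfer fix $e_{j'}$, and all later pulses fix $e_j$. Thus $P_{jj'}=\Pi_{jj'}$, and (4) gives
$$s_jc_j\lesssim s_j/\ell_p+s_j/s_{j'}=s_j/\ell_p+(2+k/j)^a .$$
For the last element we use $c_j\le1$. Either $p=\Lambda$, and then $s_j\lesssim s_{j_0}/M^2$, or $2j+k>d\ge n$, and then $s_j\le(2+k/j)^a$.

We have $\sum_{j_0}s_{j_0}/M\lesssim\eta N$. By (6), the chains therefore contribute $O(\eta N+k^a+r\log n)$ to $V$.

**Cost of the other coordinates.** A leaf is touched only by its own tilt. By (5), the $q$-th leaf of a host contributes $O(Z^2q^{-2a/3})$. All leaves together contribute $O(\kappa Z^3)$.

If $a\ge3/2$, this is $O(\kappa\log^3n)$. If $a<3/2$, then
$$\kappa Z^3\lesssim\kappa s_\kappa^{3-2a}=(\eta n)^2(\kappa s_\kappa)^{1-2a}\asymp(\eta n)^2J^{1-2a}.$$
By (3), the plain coordinates contribute at most a constant times $\sum_{i>\kappa+Y\kappa/2}s_i^2\lesssim(\eta n)^2J^{1-2a}$.

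Young's inequality gives $r\log^3n\le r^a+(\log n)^{3a/(a-1)}\lesssim\eta N+k^a$. Altogether,
$$V/n\lesssim\eta/M+n^{-b/(a+b)}+\eta^2nJ^{1-2a}. \tag{7}$$

### B.2 Lower Bound

**Lemma B.1.** *Every task sequence satisfies:*

1. $V\ge\frac12\sum_i\varphi(s_i/M)$.
2. $V\ge\frac1{50}\sum_{i>4J}s_i^2$.
3. *For all $z\ge1$ and $0\le k\le d$, we have $V\ge\frac1{25}\sum_{i>r}(s_i/z)^2$, where $r=3\sum_{i\le k}s_i/z+\sum_{i>k}(s_i/z)^2$.*

*Proof.* We use that $X\mapsto\operatorname{tr}f(X)$ is convex or concave whenever $f$ is.

*Part 1.* Factor by tasks. By (2) and $\|A_l\|\le1$,
$$\|A_m^{1/2}v\|\le\sum_{l\ge m}\|A_l^{1/2}v_l\|\le\sqrt{MD(v)}.$$
Thus $I-PP^\top\succeq A_m/M$ for every $m$. The function $\psi(x)=x^2/(1+x)$ is convex and at least $\varphi(x)/2$, and
$$V\ge\frac1M\sum_m\operatorname{tr}(X_mA_m)\ge\frac1M\sum_m\operatorname{tr}\psi(X_m)\ge\operatorname{tr}\psi(S/M).$$

*A common estimate.* For either factorization, define linear maps into $(\mathbb R^d)^T$ by
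$$Ev=(A_t^{1/2}v_t)_t,\qquad Fv=(A_t^{1/2}v)_t .$$
Let $U$ be the strictly upper block triangular part of $FF^\top$. Then (2) gives
$$(I+U)E=F,\qquad V\ge\|ES^{1/2}\|_F^2 .$$
Write $FF^\top=\Gamma_1+\Gamma_2$ with both summands PSD, and let $z\ge1$. Apply Lemma A.2 to $\Gamma_1$. For $\Gamma_2$, use that truncation does not increase the Frobenius norm. This yields
$$\mathsf n_{5z}(I+U)\le r:=3\operatorname{tr}\Gamma_1/z+\|\Gamma_2\|_F^2/z^2 .$$
The product inequality for singular values now gives
$$V\ge\frac1{25z^2}\sum_{i>r}\sigma_i(FS^{1/2})^2. \tag{8}$$

*Part 2.* Factor by tasks, and take $z=1$ and $\Gamma_2=0$. By concavity,
$$\operatorname{tr}FF^\top\le\sum_m\operatorname{tr}\min\{I,X_m\}\le J,$$
so $r\le3J$. The same bound shows that the eigenvectors of the $X_m$ with eigenvalue above $1$ span a space $W$ of dimension $w\le J$.

For $v\perp W$ we have $v^\top A_mv\ge v^\top X_mv/2$ for every $m$. Therefore $\|FS^{1/2}y\|^2\ge\|Sy\|^2/2$ on a subspace of codimension $w$. The min-max principle gives $\sigma_i(FS^{1/2})^2\ge s_{i+w}^2/2$ for $i+w\le d$. Substitute this in (8).

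*Part 3.* Factor by steps, so that $F^\top F=S$ and $\sigma_i(FS^{1/2})=s_i$. Let $\Gamma_1=F\Pi_kF^\top$, where $\Pi_k$ projects onto the first $k$ coordinates. Then $\operatorname{tr}\Gamma_1=\sum_{i\le k}s_i$ and $\|\Gamma_2\|_F^2=\sum_{i>k}s_i^2$. Apply (8). ∎

## C Bias Error

### C.1 Upper Bound

In the construction of Appendix B.1, the first $\ell_0$ tasks are diagonal. The product $\Delta$ of their contractions satisfies $\Delta_{jj}\le e^{-s_j/4}$ for $j\le k$. Since $\eta>n^{-b/(a+b)}$, we have $s_j\ge(k/(2j))^a$. Hence, for $j\le k$,
$$\omega_j\Delta_{jj}^2\le k^{-b}\,(k/j)^b\,e^{-(k/(2j))^a/2}\lesssim k^{-b}.$$
For $j>k$ we already have $\omega_j\le k^{-b}$. The remaining factors of $P$ are contractions, so
$$\mathcal B\le\operatorname{tr}(H)\,\|\Delta\Omega\Delta\|\lesssim n^{-b/(a+b)}.$$
Together with (7) and Lemma A.1, this proves Theorem 3.1. ∎

If these $\ell_0$ tasks are moved to the end, then $\|P^\top e_1\|\le e^{-s_1/4}\le e^{-1/4}$. Hence $V\gtrsim s_1$ and $G\gtrsim\eta$, as claimed in Section 4.3.

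### C.2 Lower Bound

Factor by steps. For any vector $u$, (2) and the Cauchy–Schwarz inequality give
$$\big(u^\top(v-P^\top v)\big)^2=\Big(\sum_tu^\top A_tv_t\Big)^2\le u^\top Su\cdot D(v).$$
Take $v=e_i$ and $u=S^{-1}(v-P^\top v)$. We obtain an inequality of Cramér–Rao type:
$$c_i\ge\frac{(1-P_{ii})^2}{s_i}+\sum_{j\ne i}\frac{P_{ij}^2}{s_j}. \tag{9}$$
Since $c_i\le1-P_{ii}^2$, it follows that $P_{ii}\ge(1-s_i)/(1+s_i)$. Therefore
$$G\ge\frac1{18}\sum_{s_i\le1/2}\lambda_i\omega_i. \tag{10}$$

Next, $\theta/s_j=\nu_j$, so (9) gives
$$\sum_jP_{ij}^2\omega_j+\frac{\theta c_i}2\ge\frac14\Big(\theta c_i+P_{ii}^2\omega_i+\sum_{j\ne i}P_{ij}^2(\omega_j+\nu_j)\Big).$$
The weights $c_i,P_{i1}^2,\dots,P_{id}^2$ sum to one. By Lemma A.1,
$$G\ge\frac18\sum_i\lambda_i\min\{\theta,\theta_*,\omega_i\}. \tag{11}$$
Inequalities (10) and (11), with Lemmas A.1 and B.1, prove the general part of Theorem 3.2.

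Now impose Assumption 2.4. We have $1\le J\le\zeta(a)\eta n$ and $d\ge\eta n/\eta_0$. For small $\eta_0$, the tail sums in the theorem are thus comparable to the corresponding infinite sums. The terms of $\Psi$ arise as follows.

- The first sum is $\gtrsim(\eta n)^{-\beta}$.
- We have $\theta_*=\min_j(j^{-b}+j^a/n)\ge n^{-b/(a+b)}$. The summand $i=1$ of the second sum is therefore at least $\min\{\eta,n^{-b/(a+b)}\}$.
- If $\eta N\ge1$, the summand $i=1$ of the third term equals $\eta/M$. Otherwise $\eta/M<1/n$, which is at most the preceding bound.
- The fourth term is $\gtrsim\eta^2nJ^{1-2a}$.

Hence $G\gtrsim\Psi$. ∎

## D Comparison with Joint Training

### D.1 Upper Bound

Let $\theta'=\min\{\theta,\theta_*\}$ and $\xi_i=\theta'/\nu_i=s_i\theta'/\theta$. We run joint training with
$$\eta'=\min\{L\theta'/\sigma^2,\;1/R^2\},$$
and write $s_i'=\eta'n\lambda_i\le L\xi_i$.

**Variance.** Put $h=\sum_{\xi_i\ge2}\xi_i$ and $t=\sum_{\xi_i<2}\xi_i^2$. If $\xi_i\ge2$, then $\omega_i\ge\theta_*-\nu_i\ge\theta'/2$. By (11),
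$$\sigma^2h/n=\sum_{\xi_i\ge2}\lambda_i\theta'\le16G .$$
Apply Lemma B.1(3) with $z=4\theta/\theta'$ and $k=\#\{i:\xi_i\ge2\}$. Then $r=3h/4+t/16$. Every summand of $t$ is at most $4$, so
$$400V\ge t-4r=3t/4-3h .$$
Consequently $\sigma^2(h+t)/n\lesssim G$. By (3), the variance term $V'$ of joint training satisfies
$$\frac{\sigma^2V'}n\lesssim\frac{\sigma^2}n\sum_i\varphi(L\xi_i)\le\frac{\sigma^2}nL^2(h+t)\lesssim L^2G .$$

**Bias.** By (3), the bias term of joint training is $\mathcal B'\le\sum_i\lambda_i\omega_ie^{-2s_i'}$.

If $\eta'=1/R^2$, then $\omega_i\le\rho\sigma^2/R^2\le\rho L\theta'$. Hence $\omega_i\le(1+\rho L)\min\{\theta',\omega_i\}$, and (11) gives $\mathcal B'\lesssim(1+\rho L)G$.

Otherwise $s_i'=L\xi_i$, and each coordinate falls into one of three cases.

- *Case $\xi_i\ge1/2$.* Then $\omega_ie^{-2s_i'}\le\omega_ie^{-L}\le\sigma^2/(2nR^2)\le\nu_i/2\le\theta'$. The coordinate is covered by (11).
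- *Case $\xi_i<1/2$ and $\theta'=\theta$.* Then $s_i<1/2$, and the coordinate is covered by (10).
- *Case $\xi_i<1/2$ and $\theta'=\theta_*$.* Let $j$ attain the minimum defining $\theta_*$. Then $\nu_i>\nu_j$, so $i>j$ and $\omega_i\le\omega_j\le\theta'$. The coordinate is covered by (11).

Thus $\mathcal B'\lesssim G$. Lemma A.1 now proves the first claim of Theorem 3.3. ∎

### D.2 Lower Bound

Let $M=5$, $\ell=\lceil\log n\rceil$, $d=\ell^3+2$, $\sigma=1$ and $\eta=\ell^2/n$. Set
$$s_1=2\ell+4,\qquad s_2=4,\qquad\omega_1=\omega_2=1,$$
and $s_i=1/\ell$, $\omega_i=0$ for $i\ge3$. For large $n$ we have $\operatorname{tr}H\le2$. Any five centered Gaussian tasks with this pooled covariance therefore satisfy Assumption 2.2 with $R^2=30$, and $\eta\le1/R^2$.

Split each coordinate $i\ge3$ equally among the tasks. In the first two coordinates, choose the tasks as follows.

- $X_1=X_4=\ell e_1e_1^\top$.
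- $X_2$ and $X_3$ are pulses along $(-1,3)/\sqrt{10}$ and $(1,2)/\sqrt5$. Each has weight $N(1-6^{-1/N})<2$, so that $p=5/6$.
- $X_5=4I-X_2-X_3\succeq0$.

These sum to $S$. Direct calculation gives $Q_2e_2=(1/4,1/4)$ and $Q_3Q_2e_2=e_1/8$. Hence $\|Pe_1\|$ and $\|Pe_2\|$ are at most $e^{-\ell}$, and $\mathcal B\lesssim n^{-2}$. Also $V\lesssim s_1+s_2+\sum_{i\ge3}s_i^2\lesssim\ell$. Therefore $G\lesssim\ell/n$.

Now consider joint training with any $\eta'\le1/30$. If $s_2'\le(\log n)/8$, then
$$\mathcal B'\ge\lambda_2(1-\eta'\lambda_2)^{2n}\ge\lambda_2e^{-4s_2'}\ge4\ell^{-2}n^{-1/2}\gtrsim\ell^3/n .$$
Otherwise $s_i'=s_2'/(4\ell)\gtrsim1$ for every $i\ge3$, and (3) gives $V'\gtrsim\ell^3$. In both cases,
$$G_{\rm joint}(\eta')\gtrsim\ell^3/n\gtrsim(\log n)^2\,G .\qquad∎$$
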